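\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, fullpage, amsmath}
\usepackage[colorlinks]{hyperref}
\hypersetup{citecolor=blue}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\qede}{\hfill $\diamond$}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Separation without local convexity in complete metric groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Kalton, a complete metrisable topological vector space in which the Hahn-Banach separation theorem holds is locally convex. We show that this fails for commutative groups, with convexity in the sense of Borwein and Giladi. We construct a uniquely divisible Polish group, homeomorphic to Hilbert space, in which continuous additive functions strictly separate points from closed convex sets, although the unit ball contains no convex set with two points. For torsion-free semidivisible Polish groups with this separation property, local convexity is shown to be equivalent to precompactness of the convex hulls of pairs of points.
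\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Borwein and Giladi~\cite{BG18} introduced a notion of convexity which makes sense in every commutative group. In~\cite{BG16} they used it to extend the strict separation theorem, the Krein-Milman theorem and Milman's converse to topological groups. All three results are obtained for locally convex groups, under further assumptions of connectedness or divisibility. Separation in groups has since been developed by Li and Mastroeni~\cite{LM25, LM26}, whose theorems are algebraic and ask that one of the sets have a nonempty generalised core.

For complete metrisable vector spaces, the assumption of local convexity in the separation theorem cannot be weakened at all. This was the subject of a question of Duren, Romberg and Shields~\cite{DRS69}. After partial results of Shapiro~\cite{Sha70} and Ribe~\cite{Rib73}, Kalton~\cite{Kal74} proved that such a space is locally convex as soon as its closed subspaces can be separated from points by continuous linear functionals. Without metrisability there are counterexamples, due to Gregory and Shapiro~\cite{GS70}. One may therefore expect that the separation theorem of~\cite{BG16} is also best possible among complete metrisable groups, at least if these are connected and divisible.

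We show that this is not so. Inside every separable infinite-dimensional Banach space we construct a divisible subgroup, with a finer complete metric, which is not locally convex and yet has no more closed convex sets than it has in the norm topology. (See Sections~\ref{sec construction} and~\ref{sec separation}.) The group is homeomorphic to Hilbert space, and as an abstract group it is a vector space over $\Q$ of the same dimension as Hilbert space. Hence no assumption on the underlying topological space or on the underlying group, if it is to allow Hilbert space, can restore Kalton's theorem. (See Section~\ref{sec topology}.) What does restore it, for semidivisible Polish groups, is an assumption which appears in the minimax theorem of~\cite{BG16}: that the convex hull of every pair of points be precompact. (See Section~\ref{sec converse}.) We know of no earlier torsion-free complete metrisable group, connected or not, which satisfies the strict separation theorem without being locally convex.

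Several ingredients of the construction have precedents. Subgroups defined by a series of distances to the integers are familiar in harmonic analysis~\cite{HMP91}, and Hu and Solecki~\cite{HS22} constructed many Polish $\Q$-vector spaces inside $\R$. For closed subgroups of Banach spaces which contain no lines, see~\cite{ADG94}. Groups of integer-valued functions which are absolute retracts appear in~\cite{Dob85}. Subgroups of Banach spaces with the induced topology are, however, always locally convex. We make the later terms of our series almost invariant under the multipliers used to adjust the earlier ones, in the spirit of Read's constructions~\cite{Rea88}. In Section~\ref{sec topology} we move one coordinate at a time, as in the construction of Hartman and Mycielski~\cite{HM58}, and we use a gluing argument which goes back to Hanner~\cite{Han51}.

\subsection{Definitions and main results}
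All groups are commutative, all topologies are Hausdorff, all Banach spaces are real, and $\N=\{1,2,\dots\}$. A group $X$ is semidivisible if $pX=X$ for some prime $p$. It is uniquely divisible if it is a vector space over $\Q$. A topological group is Polish if it is separable and admits a complete translation-invariant metric.

\begin{definition}[Convexity, \cite{BG16, BG18}]
A subset $C$ of a group $X$ is convex if it contains every $x\in X$ for which
\[
mx=\sum_{i=1}^n m_ix_i, \qquad m=\sum_{i=1}^n m_i,
\]
with $x_1,\dots,x_n\in C$ and $m_1,\dots,m_n\in\N$. The smallest convex set containing $A$ is denoted by $\conv(A)$. A topological group is locally convex if its topology has a basis of convex sets.
\end{definition}

In a uniquely divisible group, the convex sets are those which are closed under rational convex combinations. A closed subset of a real topological vector space is thus convex in this sense exactly when it is convex in the usual sense.

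\begin{definition}[Separation property]
A topological group $X$ has the separation property if it is torsion-free and if, for every nonempty closed convex $C\subseteq X$ and every $x_0\notin C$, there is a continuous additive $\varphi:X\to\R$ with
\[
\sup_{c\in C}\varphi(c)<\varphi(x_0).
\]
\end{definition}

A group is torsion-free exactly when its singletons are convex. This requirement excludes trivial cases such as the circle, which has no nonempty proper closed convex subsets.

\begin{thm}[Separation without local convexity]\label{thm main}
Let $E$ be a separable infinite-dimensional Banach space. There are a dense $\Q$-linear subspace $X\subseteq E$ and a complete, separable, translation-invariant metric $d$ on $X$, with $d(x,y)\ge\|x-y\|$, such that the following hold.
\begin{enumerate}
\item[(i)] Every convex subset of $X$ has the same closure in $X$ for $d$ as for the norm. In particular, $(X,d)$ has the separation property.
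\item[(ii)] Every convex subset of $X$ with at least two points is unbounded for $d$, and $(X,d)$ is not locally convex.
\item[(iii)] $(X,d)$ is homeomorphic to $\ell_2$.
\end{enumerate}
\end{thm}

The Hahn-Banach extension theorem for convex subgroups and the Fenchel-Moreau theorem also hold in $X$, by Corollaries~\ref{cor extension} and~\ref{cor moreau}. Our second result shows that some failure of compactness, as in (ii), is unavoidable.

\begin{thm}[Kalton's theorem for groups with precompact segments]\label{thm converse}
Let $X$ be a semidivisible Polish group with the separation property. The following are equivalent.
\begin{enumerate}
\item[(a)] $X$ is locally convex.
\item[(b)] $\conv(\{x,y\})$ is precompact for all $x,y\in X$.
\item[(c)] $X$ is the additive group of a Fr\'echet space.
\end{enumerate}
\end{thm}

\begin{example}[Integer-valued functions]
The strict separation theorem~\cite[Theorem 2.3]{BG16} is stated for connected locally convex groups. Its proof uses the sandwich theorem of~\cite{BG18}, which assumes semidivisibility, and we read the statement with this assumption added. It cannot be omitted. Indeed, the group of integer-valued functions in $L_1([0,1])$ is locally convex, and the paths $t\mapsto f\cdot 1_{[0,t]}$ show that it is connected. Put $u=1_{[0,1/2]}$ and $v=1_{(1/2,1]}$. The set
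\[
C=\big\{mu+nv~\big|~m\in\Z,~n\in\N\big\}\cup\big\{mu~\big|~m\in\N\big\}
\]
is closed and convex, and $0\notin C$. If $\varphi$ is additive and bounded above on $C$, then $\varphi(u)=0$, and so $\sup_C\varphi\ge\varphi(0)$. \qede
\end{example}

\section{A Polish subgroup of a Banach space}\label{sec construction}

Until the end of Section~\ref{sec topology}, $E$ is a fixed separable infinite-dimensional Banach space.

\subsection{Functionals and periodic gauges}
We need functionals which, in the long run, are not too small at any nonzero vector.

\begin{prop}\label{prop functionals}
There are linearly independent $\psi_1,\psi_2,\ldots\in E^*$ of norm at most $1$, and numbers $c_n>0$, such that for each $v\in E\setminus\{0\}$ we have $|\psi_n(v)|\ge c_n$ for all sufficiently large $n$.
\end{prop}

\begin{proof}
Let $(f_j)_{j\ge1}$ be a sequence in the unit ball of $E^*$ which separates the points of $E$. Put
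\[
\psi_n=\sum_{j=1}^\infty (n+1)^{-j}f_j,\qquad c_n=(n+1)^{-n}.
\]
Then $\|\psi_n\|\le1$. If $v\ne0$ and $j$ is the least index with $f_j(v)\neq0$, then $(n+1)^j\psi_n(v)\to f_j(v)$. Hence $|\psi_n(v)|\ge c_n$ for large $n$. In particular the $\psi_n$ separate points, so their span is infinite-dimensional. It remains to pass to a linearly independent subsequence.
\end{proof}

We also need a substitute for the distance to the integers which is almost invariant under prescribed rational multipliers. It is obtained by averaging over a multiplicative F{\o}lner set.

\begin{prop}[Almost invariant gauges]\label{prop gauge}
Let $Q\subseteq\Q$ be finite and let $\eps>0$. There is an even, subadditive, Lipschitz, $1$-periodic function $\theta:\R\to[0,\frac12]$ such that $\theta(0)=0$, $\int_0^1\theta(s)\,ds=\frac14$, and
\[
\theta(qs)\le\theta(s)+\eps,\qquad q\in Q,~s\in\R.
\]
\end{prop}

\begin{proof}
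Choose distinct primes $p_1,\dots,p_r$, with $r\ge1$, such that every nonzero $q\in Q$ has the form $\pm p_1^{b_1}\cdots p_r^{b_r}$ with $b_i\in\Z$. For $M\in\N$ let
\[
\Phi=\big\{p_1^{a_1}\cdots p_r^{a_r}~\big|~a_i\in\{0,\dots,M-1\}\big\},\qquad
\theta(s)=\frac1{|\Phi|}\sum_{\gamma\in\Phi}\dist(\gamma s,\Z).
\]
Only the last assertion needs proof, and we may assume that $q>0$. We have
\[
\theta(qs)=\frac1{|\Phi|}\sum_{\gamma\in q\Phi}\dist(\gamma s,\Z)\le\theta(s)+\frac{|q\Phi\setminus\Phi|}{|\Phi|}\le\theta(s)+\frac1M\sum_{i=1}^r|b_i|,
\]
so it is enough to take $M$ large.
\end{proof}

\subsection{The construction}
Divide $\N$ into consecutive blocks $I_k=\{D_k+1,\dots,D_{k+1}\}$, where
\begin{align}\label{eq blocks}
D_1=0,\qquad m_k=2^k(D_k+k),\qquad D_{k+1}=D_k+m_k.
\end{align}
Note that $n\ge k$ for $n\in I_k$. By linear independence, for each $n\in I_k$ we can fix $e_n\in E$ with $\psi_n(e_n)=1$ and $\psi_j(e_n)=0$ for all $j\le D_{k+1}$, $j\neq n$.

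We now choose gauges $\theta_k$ and positive integers $N_n$ and $A_n$, one block at a time, starting from $A_1=1$. At the beginning of the $k$th block the number $A_{D_k+1}$ is known. Put
\[
B_k=A_{D_k+1},\qquad Q_k=\big\{a/b~\big|~a\in\Z,~b\in\N,~|a|\le k^2B_k,~b\le k^2B_k\big\}.
\]
Let $\theta_k$ be given by Proposition~\ref{prop gauge} for $Q=Q_k$ and $\eps=2^{-k}$, and let $L_k\in\N$ be a Lipschitz constant for $\theta_k$. For $n\in I_k$, in increasing order, choose $N_n\in\N$ and define $A_{n+1}$ so that
\begin{align}\label{eq growth}
N_n\ge4^n\max\big\{A_n/c_n,~9\|e_n\|\big\},\qquad A_{n+1}=A_n+L_kN_n.
\end{align}
The numbers $A_n$ increase, and the sets $Q_k$ increase to $\Q$.

Write $\phi_n=N_n\psi_n$. For $x\in E$ and $w=(w_n)_{n\in I_k}\in\R^{m_k}$, put
\[
T_kx=\big(\phi_n(x)\big)_{n\in I_k},\qquad
\Theta_k(w)=\frac1{m_k}\sum_{n\in I_k}\theta_k(w_n),\qquad
\sigma_k(x)=\Theta_k(T_kx).
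\]

\begin{definition}[The group $X$]
For $x\in E$ let
\[
[x]=\|x\|+\sum_{k=1}^\infty\sigma_k(x)\in[0,\infty].
\]
Define $X=\{x\in E~|~[x]<\infty\}$ and $d(x,y)=[x-y]$ for $x,y\in X$.
\end{definition}

The function $[\,\cdot\,]$ is even, subadditive and lower semicontinuous on $E$. Thus $X$ is a subgroup and $d$ is an invariant metric. Unless the norm is mentioned, $X$ carries the topology of $d$. We denote the tails of the series by $\tau_k(x)=\sum_{j\ge k}\sigma_j(x)$, so that $\tau_k(x)\to0$ for $x\in X$. The definitions of $B_k$ and $\theta_k$ give two estimates, valid for all $x\in E$ and $k\in\N$:
\begin{align}
[x]&\le B_k\|x\|+\tau_k(x),\label{eq head}\\
\tau_k(qx)&\le\tau_k(x)+2^{1-k},\qquad q\in Q_k.\label{eq tail}
\end{align}

\begin{prop}\label{prop polish}
$X$ is a $\Q$-linear subspace of $E$, and the metric $d$ is complete and separable.
\end{prop}

\begin{proof}
The first assertion follows from~\eqref{eq head} and~\eqref{eq tail}. A Cauchy sequence $(x_j)$ in $X$ has a norm limit $x\in E$. By lower semicontinuity, $[x-x_j]\le\liminf_i[x_i-x_j]$, which tends to $0$ as $j\to\infty$. Hence $x\in X$ and $x_j\to x$ in $X$.

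For $k,l\in\N$ choose a countable norm-dense subset $Y_{k,l}$ of $\{x\in X~|~\tau_k(x)<1/l\}$. Given $x\in X$ and $l$, choose $k$ with $\tau_k(x)<1/l$. By~\eqref{eq head}, some $y\in Y_{k,l}$ satisfies $[x-y]<3/l$. Thus the union of the sets $Y_{k,l}$ is dense in $X$.
\end{proof}

\begin{remark}[A test for continuity]\label{rmk continuity}
Let $Z$ be a topological space and let $F:Z\to X$ be continuous for the norm. Suppose that for every $z_0\in Z$ and $\eps>0$ there is $k$ such that $\tau_k\circ F\le\eps$ near $z_0$. Then $F$ is continuous for $d$, since~\eqref{eq head} gives $[F(z)-F(z_0)]\le B_k\|F(z)-F(z_0)\|+2\eps$ near $z_0$. \qede
\end{remark}

\section{Separation theorems in the group $X$}\label{sec separation}

\subsection{Segments and rational coefficients}
The first two propositions show that $X$ contains no nondegenerate real segment of $E$, but meets every one.

\begin{prop}[Segments are unbounded]\label{prop unbounded}
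Let $z,v\in E$ with $v\ne0$, and let $J\subseteq\R$ be a compact interval of positive length. Then
\[
\sup_{q\in J\cap\Q}[z+qv]=\infty.
\]
Moreover, the set $\{t\in\R~|~z+tv\in X\}$ is meagre.
\end{prop}

\begin{proof}
By Proposition~\ref{prop functionals} and~\eqref{eq growth}, we have $|\phi_n(v)|\to\infty$. If $k$ is large and $n\in I_k$, then the function $t\mapsto\theta_k(\phi_n(z+tv))$ has period $1/|\phi_n(v)|\le|J|$ and mean $\frac14$. Whole periods fill at least half of $J$, and so
\[
\int_J\sigma_k(z+tv)\,dt\ge\frac{|J|}8.
\]
Hence $\int_J[z+tv]\,dt=\infty$. For every $M$, the closed set $\{t~|~[z+tv]\le M\}$ therefore contains no interval of positive length. Both assertions follow.
\end{proof}

\begin{prop}[Segments meet small balls]\label{prop meet}
Let $v\in E\setminus\{0\}$. For all sufficiently large $k$ the following holds: for every $z\in E$ there is $t\in(0,2^{-k}]$ such that
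\[
[z+tv]\le B_k\|z\|+2^{1-k}\|v\|.
\]
In particular, $X$ is norm-dense in $E$, it is not discrete, and $E=X+\R v$.
\end{prop}

\begin{proof}
Let $k$ be so large that $|\psi_n(v)|\ge c_n$ for all $n>D_k$. For these $n$ we have $|\phi_n(v)|\ge4^nA_n$. Put $t_{D_k}=0$. For $n>D_k$ we can choose $t_n$, successively, such that
\[
0<t_n-t_{n-1}\le\frac{4^{-n}}{A_n},\qquad \phi_n(z+t_nv)\in\Z.
\]
Let $t=\lim_nt_n$. Since the $A_n$ increase,
\begin{align}\label{eq limit}
0<t-t_n\le\frac{4^{-n}}{3A_{n+1}},\qquad n\ge D_k.
\end{align}
Taking $n=D_k\ge k-1$ gives $0<t\le2^{-k}/B_k$. If $j\ge k$ and $n\in I_j$, then by~\eqref{eq growth} and~\eqref{eq limit},
\[
\theta_j\big(\phi_n(z+tv)\big)\le L_jN_n\|v\|(t-t_n)\le\tfrac13\,4^{-n}\|v\|\le\tfrac13\,4^{-j}\|v\|.
\]
Averaging over $I_j$ and summing over $j\ge k$, we get $\tau_k(z+tv)\le2^{-k}\|v\|$. The required estimate now follows from~\eqref{eq head}. The last assertions are immediate, with $z=0$ for the second one.
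\end{proof}

The number $t$ found above is real, whereas convex sets are only closed under rational combinations. The almost invariance of the gauges bridges this gap.

\begin{prop}[Rational coefficients suffice]\label{prop rational}
Let $x_1,\dots,x_r\in X$ and $t_1,\dots,t_r\ge0$, and assume that $y=\sum_{i=1}^rt_ix_i$ belongs to $X$. Then there are rationals $q_{i,k}\in[0,t_i]$ such that, as $k\to\infty$, we have $q_{i,k}\to t_i$ and $\sum_{i=1}^rq_{i,k}x_i\to y$ in $X$.
\end{prop}

\begin{proof}
Put $q_{i,k}=\lfloor kB_kt_i\rfloor/(kB_k)$ and $y_k=\sum_iq_{i,k}x_i$. If $k\ge\max_it_i$, then all the $q_{i,k}$ belong to $Q_k$. By~\eqref{eq head} and~\eqref{eq tail},
\begin{align*}
[y_k-y]&\le B_k\|y_k-y\|+\tau_k(y)+\sum_{i=1}^r\tau_k(q_{i,k}x_i)\\
&\le\frac1k\sum_{i=1}^r\|x_i\|+\tau_k(y)+\sum_{i=1}^r\big(\tau_k(x_i)+2^{1-k}\big).
\end{align*}
The right side tends to $0$, because $y$ and the $x_i$ belong to $X$.
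\end{proof}

\subsection{The Hahn-Banach and Fenchel-Moreau theorems}
We can now compare the closures of a convex set in the two topologies. We allow an additional locally convex factor, which will be needed for epigraphs.

\begin{thm}[Closures of convex sets]\label{thm closure}
Let $V$ be a real locally convex space and let $C\subseteq X\times V$ be convex. A point of $X\times V$ which lies in the closure of $C$ in $E\times V$ also lies in the closure of $C$ in $X\times V$. Consequently, $X\times V$ has the separation property.
\end{thm}

\begin{proof}
After a translation, the point in question is $0$. Write elements of $E\times V$ as $c=(c',c'')$. If all points of $C$ have the same first coordinate, then this coordinate is $0$ and there is nothing to prove. Otherwise, fix $a,b\in C$ with $a'\ne b'$ and $a'\ne0$.

Let $\eps>0$ and let $W$ be a balanced neighbourhood of $0$ in $V$. Proposition~\ref{prop meet}, with $z=0$ and $v=a'$, gives $s\in(0,1)$ such that
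\[
[sa']<\eps,\qquad sa''\in W,\qquad s(b''-a'')\in W.
\]
Next fix $k$ so large that Proposition~\ref{prop meet} applies to $v=b'-a'$, and that $2^{-k}\le s$ and $2^{1-k}\|b'-a'\|<\eps$. By assumption there is $u\in C$ with $B_k\|u'\|<\eps$ and $u''\in W$. Taking $z=(1-s)u'$, we find $t\in(0,s]$ with
\[
\big[(1-s)u'+t(b'-a')\big]<2\eps.
\]
Consider the point
\[
w=(1-s)u+sa+t(b-a)=u+(s-t)(a-u)+t(b-u).
\]
It satisfies $[w']<3\eps$ and $w''\in W+W+W$. In particular, $w'-u'\in X$. By Proposition~\ref{prop rational}, there are rationals $q_j\in[0,s-t]$ and $r_j\in[0,t]$, tending to $s-t$ and $t$ respectively, such that
\[
u+q_j(a-u)+r_j(b-u)\longrightarrow w\quad\text{in }X\times V.
\]
These points are rational convex combinations of $u,a,b$, so they lie in $C$. Thus $w$ is in the closure of $C$ in $X\times V$. Since $\eps$ and $W$ are arbitrary, so is $0$.

Finally, let $C$ be nonempty, closed and convex in $X\times V$, and let $y\in(X\times V)\setminus C$. The closure of $C$ in $E\times V$ is convex in the usual sense and does not contain $y$. Separate it strictly from $y$ by a continuous linear functional on $E\times V$, and restrict this functional to $X\times V$.
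\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm main}, parts (i) and (ii)]
The general assertions about $X$ and $d$ are contained in Propositions~\ref{prop polish} and~\ref{prop meet}. Part (i) is Theorem~\ref{thm closure} with $V=\{0\}$. A convex set containing $x\neq y$ contains $x+q(y-x)$ for all $q\in\Q\cap[0,1]$, so it is unbounded by Proposition~\ref{prop unbounded}. As $X$ is not discrete, its unit ball contains no convex neighbourhood of $0$. This proves (ii).
\end{proof}

\begin{cor}[Hahn-Banach extension]\label{cor extension}
Let $Y$ be a convex subgroup of $X$. Every continuous additive $\varphi:Y\to\R$ is the restriction of an element of $E^*$. In particular, it has a continuous additive extension to $X$.
\end{cor}

\begin{proof}
A convex subgroup of $X$ is a $\Q$-linear subspace. The set $\{y\in Y~|~\varphi(y)\ge1\}$ is convex, and $0$ is not in its closure for $d$. By Theorem~\ref{thm closure}, it misses a norm ball around $0$. As $\varphi$ is $\Q$-linear, it follows that $\varphi$ is continuous for the norm. It therefore extends to a bounded linear functional on the norm closure of $Y$ in $E$, which is a real subspace, and then to $E$.
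\end{proof}

Following~\cite{BG18}, a function $f:X\to(-\infty,\infty]$ is called convex if it satisfies the convexity inequality for all rational convex combinations.

\begin{cor}[Fenchel-Moreau theorem]\label{cor moreau}
Let $f:X\to(-\infty,\infty]$ be convex, lower semicontinuous and not identically $\infty$. Then $f$ is the restriction of a proper lower semicontinuous convex function on $E$. In particular, $f$ is the supremum of its minorants of the form $\varphi+\alpha$, with $\varphi\in E^*$ and $\alpha\in\R$.
\end{cor}

\begin{proof}
The epigraph of $f$ is closed and convex in $X\times\R$. Its closure in $E\times\R$ is the epigraph of a lower semicontinuous convex function $\bar f:E\to[-\infty,\infty]$. Theorem~\ref{thm closure} shows that $\bar f=f$ on $X$. Being finite at some point, $\bar f$ does not take the value $-\infty$. Now apply the classical Fenchel-Moreau theorem to $\bar f$.
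\end{proof}

\begin{remark}
The Krein-Milman theorem and Milman's converse also hold in $X\times V$, for a simple reason. By Theorem~\ref{thm main}(ii), a nonempty compact convex set projects to a single point of $X$. It thus has the form $\{x\}\times K$, with $K\subseteq V$ compact and convex, and the classical theorems apply to $K$. \qede
\end{remark}

\section{The topology of the group $X$}\label{sec topology}

\subsection{Rounding and contractibility}
For $w\in\R^m$, let $\nu(w)$ be the number of coordinates of $w$ which are not integers. Then
\begin{align}\label{eq count}
\Theta_k(w)\le\frac{\nu(w)}{2m_k},\qquad w\in\R^{m_k}.
\end{align}
We shall turn maps into $E$ into maps into $X$ by making most of the coordinates in each block integers. The corrections are made with the linear maps
\[
R_k:\R^{m_k}\to E,\qquad R_kw=\sum_{n\in I_k}\frac{w_n}{N_n}\,e_n.
\]
By the choice of the $e_n$ and by~\eqref{eq growth},
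\begin{align}\label{eq inverse}
T_kR_kw=w,\qquad T_jR_kw=0\quad(j<k),\qquad \|R_kw\|\le\tfrac19\,2^{-k}\|w\|_\infty.
\end{align}
We write $T_{<k}x=(T_1x,\dots,T_{k-1}x)\in\R^{D_k}$, where $\R^0=\{0\}$. The following is a controlled form of cellular approximation.

\begin{prop}[Continuous rounding]\label{prop rounding}
For every continuous $g:\R^l\to\R^m$ there is a continuous $h:\R^l\to\R^m$ such that $\|h(y)-g(y)\|_\infty\le2$ and $\nu(h(y))\le\nu(y)$ for all $y\in\R^l$.
\end{prop}

\begin{proof}
Take a locally finite triangulation of $\R^l$ which subdivides the grid of unit cubes, so fine that each coordinate of $g$ oscillates by at most $\frac12$ on each closed simplex. Every $y$ lies in a closed simplex of dimension at most $\nu(y)$. Choose $f:\R^l\to\R^m$, affine on each simplex, such that $\|f(v)-g(v)\|_\infty\le\frac12$ at each vertex $v$, and such that the countably many numbers $f_i(v)$ are algebraically independent over $\Q$. Then $\|f-g\|_\infty\le1$ everywhere.

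Let $S$ be a closed simplex with vertices $v_0,\dots,v_j$, and let $y\in S$. At most $j$ coordinates of $f(y)$ lie in $\Z+\frac12$. Indeed, suppose that $f_i(y)=s_i\in\Z+\frac12$ for $j+1$ indices $i$. The square matrix $\big(f_i(v_a)-s_i\big)_{i,a}$ then annihilates the vector of barycentric coordinates of $y$. Its determinant vanishes, contrary to algebraic independence.

By compactness there is $\eta_S>0$ such that, for every $y\in S$, at most $j$ coordinates of $f(y)$ lie within $\eta_S$ of $\Z+\frac12$. By local finiteness there is a continuous $\eta:\R^l\to(0,\frac12)$ with $\eta\le\eta_S$ on $S$ for every $S$. For $0<\delta<\frac12$, let $r_\delta:\R\to\R$ be the continuous function which equals $n$ on $[n-\frac12+\delta,n+\frac12-\delta]$ for each $n\in\Z$, and is affine on the remaining intervals. Then $|r_\delta(s)-s|\le\frac12$, and $r_\delta(s)$ is jointly continuous in $\delta$ and $s$. The map given by $h_i(y)=r_{\eta(y)}(f_i(y))$ has the required properties.
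\end{proof}

\begin{prop}[Contractibility]\label{prop contractible}
There is a continuous $H:X\times[0,1]\to X$ such that $H(x,0)=0$, $H(x,1)=x$ and $H(0,t)=0$ for all $x$ and $t$.
\end{prop}

\begin{proof}
We correct the homotopy $(x,t)\mapsto tx$ one block at a time. We construct maps $H_k:E\times[0,1]\to E$ of the form
\[
H_k(x,t)=tx+G_k(T_{<k}x,t),
\]
where $G_k:\R^{D_k}\times[0,1]\to E$ is continuous and vanishes for $t\in\{0,1\}$. Start with $G_1=0$, and suppose that $G_k$ has been defined.

We need two auxiliary maps. Since $\theta_k$ has mean $\frac14$, there are $0<\alpha<\beta<1$ with $\theta_k\ge\frac18$ on $[\alpha,\beta]$. Let $\pi:\R\to\R$ equal $0$ on $[0,\alpha]$ and $1$ on $[\beta,1]$, be affine on $[\alpha,\beta]$, and satisfy $\pi(s+1)=\pi(s)+1$. Applying $\pi$ coordinatewise, we have
\begin{align}\label{eq pi}
\|\pi(b)-b\|_\infty\le1,\qquad \nu(\pi(b))\le8m_k\Theta_k(b),\qquad b\in\R^{m_k}.
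\end{align}
For $t\in[0,1]$, let $\kappa_t:\R^{m_k}\to\R^{m_k}$ multiply the $i$th coordinate by $\min\{1,\max\{0,m_kt-i+1\}\}$, for $1\le i\le m_k$. Then $\kappa_0=0$ and $\kappa_1$ is the identity. At most one of these factors differs from $0$ and $1$, so
\begin{align}\label{eq kappa}
\|\kappa_tw\|_\infty\le\|w\|_\infty,\qquad \Theta_k(\kappa_tw)\le\Theta_k(w)+2^{-k-1}.
\end{align}

For $a\in\R^{D_k}$, $b\in\R^{m_k}$ and $t\in[0,1]$, put
\[
g(a,b,t)=tb+T_kG_k(a,t).
\]
Thus $T_kH_k(x,t)=g(T_{<k}x,T_kx,t)$, and also $g(a,b,0)=0$ and $g(a,b,1)=b$. Extend $g$ continuously to all $t\in\R$, let $h$ be given by Proposition~\ref{prop rounding}, and put $f(a,b,t)=h(a,\pi(b),t)$ for $t\in[0,1]$. By~\eqref{eq pi}, we have $\|f-g\|_\infty\le3$. By~\eqref{eq blocks}, \eqref{eq count} and~\eqref{eq pi},
\begin{align}\label{eq f}
\Theta_k\big(f(a,b,t)\big)\le\frac{D_k+1+\nu(\pi(b))}{2m_k}\le2^{-k-1}+4\Theta_k(b).
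\end{align}
To restore the values at the endpoints, define
\[
\tilde g(a,b,t)=f(a,b,t)+\kappa_t\big(b-f(a,b,1)\big)-\kappa_{1-t}\big(f(a,b,0)\big).
\]
Then $\tilde g=g$ for $t\in\{0,1\}$. From~\eqref{eq kappa}, \eqref{eq f} and the subadditivity of $\Theta_k$ we obtain
\begin{align}\label{eq tilde}
\|\tilde g-g\|_\infty\le9,\qquad \Theta_k\big(\tilde g(a,b,t)\big)\le13\,\Theta_k(b)+3\cdot2^{-k}.
\end{align}
The inductive step is completed by setting
\[
G_{k+1}\big((a,b),t\big)=G_k(a,t)+R_k\big(\tilde g(a,b,t)-g(a,b,t)\big).
\]

By~\eqref{eq inverse} and~\eqref{eq tilde}, $\|H_{k+1}-H_k\|\le2^{-k}$ everywhere. Hence the $H_k$ converge uniformly to a norm-continuous map $H$, with $H(x,0)=0$ and $H(x,1)=x$. Later corrections do not affect the $k$th block, so
\[
T_kH(x,t)=T_kH_{k+1}(x,t)=\tilde g(T_{<k}x,T_kx,t),
\]
where $\tilde g$ is the map from the $k$th step. Summing~\eqref{eq tilde} over the blocks gives
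\[
\tau_k\big(H(x,t)\big)\le13\,\tau_k(x)+6\cdot2^{-k}.
\]
Thus $H$ maps $X\times[0,1]$ into $X$. Since $\tau_k(x)\le\tau_k(x_0)+[x-x_0]$, Remark~\ref{rmk continuity} shows that this restriction is continuous. Finally, replace $H(x,t)$ by $H(x,t)-H(0,t)$.
\end{proof}

\subsection{The homeomorphism with Hilbert space}
Next we approximate the identity of $X$ by maps which factor through finite-dimensional spaces.

\begin{prop}[Finite-dimensional approximation]\label{prop approximation}
There are continuous maps $u_k:X\to\R^{D_k+k}$ and $w_k:\R^{D_k+k}\to X$ such that, for every $x_0\in X$, we have $w_k(u_k(x))\to x_0$ as $k\to\infty$ and $x\to x_0$ jointly.
\end{prop}

\begin{proof}
Choose subspaces $E_1\subseteq E_2\subseteq\cdots$ of $E$ with $\dim E_k=k$ and with dense union. Fix $k$. The linear map $T=T_{<k}:E\to\R^{D_k}$ is onto. There are continuous maps $P:E\to E_k$ and $S:\R^{D_k}\to E$ such that
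\[
\|x-P(x)\|<\dist(x,E_k)+2^{-k},\qquad TS(y)=y,\qquad \|S(y)\|<\inf_{Tz=y}\|z\|+2^{-k},
\]
where the distance is taken in the norm. Indeed, these conditions are convex in the values $P(x)$ and $S(y)$. They can be met locally by constant and affine maps respectively, and hence globally by a partition of unity.

Identify $E_k\times\R^{D_k}$ with $\R^{D_k+k}$, and put
\[
u_k(x)=(P(x),Tx),\qquad F_k(e,y)=e+S(y-Te).
\]
Then
\[
TF_k(u_k(x))=Tx,\qquad \|F_k(u_k(x))-x\|\le2\,\dist(x,E_k)+3\cdot2^{-k}.
\]
For $j\ge k$, successively, let $h_j$ be given by Proposition~\ref{prop rounding} for the map $T_jF_j$, and put $F_{j+1}=F_j+R_j(h_j-T_jF_j)$. By~\eqref{eq inverse}, the $F_j$ converge uniformly to a norm-continuous map $w_k$ with
\[
\|w_k-F_k\|\le2^{1-k},\qquad Tw_k=TF_k,\qquad T_jw_k=h_j\quad(j\ge k).
\]
We have $\nu\circ h_j\le D_k+k\le D_j+j$. By~\eqref{eq blocks} and~\eqref{eq count}, it follows that $\sigma_j\circ w_k\le2^{-j}$ for $j\ge k$. Hence $w_k$ takes its values in $X$, and it is continuous by Remark~\ref{rmk continuity}.

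For $x\in X$, the first $k-1$ terms $\sigma_j$ vanish at $w_k(u_k(x))-x$. Therefore
\begin{align*}
\big[w_k(u_k(x))-x\big]&\le2\,\dist(x,E_k)+\tau_k(x)+7\cdot2^{-k}\\
&\le2\,\dist(x_0,E_k)+\tau_k(x_0)+7\cdot2^{-k}+2[x-x_0],
\end{align*}
which proves the assertion.
\end{proof}

The passage from the last two propositions to the extension of maps follows Hanner~\cite{Han51}; see also~\cite{Dob85}.

\begin{prop}\label{prop AR}
$X$ is an absolute retract for metric spaces.
\end{prop}

\begin{proof}
Let $A$ be a nonempty closed subset of a metric space $(Z,\varrho)$ and let $f:A\to X$ be continuous. It suffices to extend $f$ continuously to $Z$. Extend $u_k\circ f$ to $Z$ by Tietze's theorem, and compose with $w_k$. This gives continuous maps $f_k:Z\to X$ with $f_k=w_k\circ u_k\circ f$ on $A$. The sets
\[
U_k=\big\{z\in Z~\big|~\varrho(z,a)<1/k\text{ and }[f_k(z)-f_k(a)]<1/k\text{ for some }a\in A\big\}
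\]
are open and contain $A$. By Proposition~\ref{prop approximation}, for every $a_0\in A$,
\begin{align}\label{eq converge}
f_k(z)\to f(a_0)\quad\text{as }k\to\infty\text{ and }z\to a_0\text{ with }z\in U_k.
\end{align}

Put $\lambda_1=1$. For $k\ge2$, choose successively a continuous $\lambda_k:Z\to[0,1]$ which equals $1$ on a neighbourhood of $A$ and vanishes outside $U_k\cap\{\lambda_{k-1}=1\}$. With $H$ as in Proposition~\ref{prop contractible}, define $\bar f=f$ on $A$ and
\[
\bar f(z)=f_1(z)+\sum_{k=2}^\infty H\big(f_k(z)-f_{k-1}(z),\lambda_k(z)\big),\qquad z\notin A.
\]
The sum is locally finite on $Z\setminus A$, so $\bar f$ is continuous there. For $z\notin A$ let $k=k(z)$ be the largest index with $\lambda_k(z)>0$. If $z\to a_0\in A$, then $k(z)\to\infty$. For $k\ge3$ we have $z\in U_k\cap U_{k-1}$, and the sum telescopes to
\[
\bar f(z)=f_{k-1}(z)+H\big(f_k(z)-f_{k-1}(z),\lambda_k(z)\big).
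\]
Since $H(0,t)=0$ and $[0,1]$ is compact, $H(y,t)\to0$ uniformly in $t$ as $y\to0$. Thus~\eqref{eq converge} gives $\bar f(z)\to f(a_0)$, and $\bar f$ is continuous.
\end{proof}

We use the following two classical results, in which manifolds are separable and metrisable.

\begin{thm}[Dobrowolski-Toru\'nczyk~\cite{DT81}, Henderson~\cite{Hen70}]\label{thm DT}
A Polish group which is an absolute neighbourhood retract and is not locally compact is a manifold modelled on $\ell_2$. A contractible manifold modelled on $\ell_2$ is homeomorphic to $\ell_2$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm main}, part (iii)]
By Propositions~\ref{prop polish}, \ref{prop contractible} and~\ref{prop AR}, $X$ is a contractible Polish group and an absolute retract. If it were locally compact, it would be $\sigma$-compact. Then $E=X+\R v$, for any $v\ne0$, would be $\sigma$-compact too, which is impossible for an infinite-dimensional Banach space. Theorem~\ref{thm DT} now applies.
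\end{proof}

\section{Groups with precompact segments}\label{sec converse}

In this section $X$ denotes a general group. We prove Theorem~\ref{thm converse} by recovering multiplication by real scalars, and then applying the following result.

\begin{thm}[Kalton,~\cite{Kal74}]\label{thm kalton}
A complete metrisable topological vector space in which every closed linear subspace is weakly closed is locally convex.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm converse}]
Clearly (c) implies (a) and (b). Assume that (a) or (b) holds. Since singletons are closed and convex, the continuous additive functions separate the points of $X$.

Fix $x\ne0$. Let $G$ be the set of rationals $q=l/m$ for which the equation $my=lx$ has a solution $y\in X$. As $X$ is torsion-free, this solution is unique and depends only on $q$; denote it by $h(q)$. Then $G$ is a subgroup of $\Q$, it is dense in $\R$ by semidivisibility, and $h:G\to X$ is an injective homomorphism. The set $h(G\cap J)$ is convex for every interval $J$, and
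\[
\conv\big(\{0,h(q)\}\big)=h\big(G\cap[0,q]\big),\qquad q\in G,~q>0.
\]
Also, $\varphi(h(q))=q\varphi(x)$ for every additive $\varphi:X\to\R$. We claim that $h(q)\to0$ as $q\downarrow0$, so that $h$ is continuous.

Under (b), the set $h(G\cap[0,1])$ has compact closure. Every cluster point of $h(q)$ as $q\downarrow0$ is annihilated by all continuous additive functions, so it equals $0$. This proves the claim in this case.

Under (a), let $U$ be a symmetric convex neighbourhood of $0$. Suppose that $U\cap h(G)=\{0\}$. Then $h(G)$ is a discrete subgroup, so it and all of its subsets are closed. In particular, $C=h(G\cap(0,\infty))$ is closed and convex, and $0\notin C$. But $\sup_C\varphi\ge0$ for every additive $\varphi$, contrary to the separation property. Hence $U$ contains $h(q)$ for some $q>0$, and then it contains $h(G\cap[0,q])$. The claim follows again.

Since $X$ is complete, $h$ extends to a continuous homomorphism $\R\to X$ with $h(1)=x$. Let $L$ be the group of all continuous homomorphisms $\R\to X$, with the compact-open topology. It is a closed subgroup of the Polish group $C(\R,X)$, and the operation $(s\cdot h)(t)=h(st)$ makes it a real topological vector space. We have shown that the continuous homomorphism $h\mapsto h(1)$ maps $L$ onto $X$. It is injective, because $\varphi(h(t))=t\varphi(h(1))$ for every continuous additive $\varphi$. By the open mapping theorem for Polish groups, it is a homeomorphism.

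Thus $X$ is a complete metrisable topological vector space, and its continuous additive functions are linear. A linear functional which is bounded above on a subspace vanishes there. The separation property therefore shows that every closed linear subspace is weakly closed, and Theorem~\ref{thm kalton} gives (c).
\end{proof}

\section{Conclusion}
The separation theorem of~\cite{BG16} holds beyond the class of locally convex groups, even for divisible Polish groups which are homeomorphic to Hilbert space. By Kalton's theorem, this has no counterpart among complete metrisable vector spaces. Among semidivisible Polish groups with the separation property, the dividing line is the precompactness of segments: those in which all segments are precompact are exactly the separable Fr\'echet spaces.

\end{document}
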